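# Every law is a root-n limit of bisquare S- and MM-regression estimators under contamination

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which limit laws the bisquare S- and MM-estimators of regression, defined as global minimizers, can have in a gross-error neighbourhood. The central model has symmetric unimodal errors and non-degenerate covariates with finite variance, and the contamination may affect all covariates. For every probability law $\mu$ on $\mathbb R^p$ and every small $\varepsilon>0$, we construct one $\varepsilon$-contaminated distribution under which $\sqrt n(\hat\theta_n-\theta_0)$ converges to $\mu$ along the whole sequence of sample sizes. At this distribution the regression and scale functionals are unique and unbiased. The covariates can be given tails of order at most $\ell(t)/t^2$ for any prescribed $\ell\uparrow\infty$. This order is sharp when the S-functional is unique: tails of order $O(t^{-2})$ exclude some laws, and tails of order $o(t^{-2})$ leave only the centred normal ones.

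## 1 Introduction

Inference with S-estimators (Rousseeuw and Yohai, 1984) and MM-estimators (Yohai, 1987) usually rests on a normal approximation. Asymptotic normality has been established under various conditions by Yohai (1987), Davies (1990) and Fasano *et al.* (2012), among others. Omelka and Salibián-Barrera (2006), extending work of Salibian-Barrera and Zamar (2004), gave conditions under which it holds uniformly over a contamination neighbourhood. Their conditions require a unique regression functional and restrict the leverage of the outliers through their second moments. The gross-error model itself does not restrict leverage. We therefore ask what the set of limit laws is when the contamination ranges over the whole neighbourhood.

Experience with other estimators suggests that the answer should be a short list. Normalized sample means have only stable limits. For sample quantiles Smirnov (1952) found four families, and Knight (1998) obtained related limits in $L_1$ regression. With regressors of infinite variance, Davis *et al.* (1992) found that M-estimators converge to minimizers of processes driven by Poisson points. Doeblin's universal laws (Feller, 1971, Section XVII.9) produce every infinitely divisible limit for sums, but only along subsequences.

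Several irregularities of estimators with bounded loss functions are also known. Freedman and Diaconis (1982) showed that redescending location estimators can be inconsistent when the population criterion has several minima; see Klooster and Nielsen (2025) for recent work on consistency under contamination. Kim and Pollard (1990) derived cube-root limits for discontinuous criteria. Davies (1993) showed that S-functionals are exactly Hölder continuous of order $1/2$ at models with normal errors. As far as we know, the possible limit laws have not been described when the loss is smooth, the minimum is unique and the rate is the usual one.

We show that every probability law on $\mathbb R^p$ occurs. The data are i.i.d. from a distribution that does not depend on $n$, the norming is $\sqrt n$, the centring is the true parameter, and no subsequence is taken. For example, the limit can be Cauchy, can live on a Cantor set, or can be a point mass away from the origin. We also find the exact order of the covariate tails at which this becomes possible.

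Section 2 fixes the notation and assumptions. Section 3 states the main theorem and describes the construction, and Section 4 gives the converse. Section 5 concludes, and the proofs are collected in Section 6.

## 2 Definitions

Let $H_0$ be the distribution of $(Y,X)\in\mathbb R^{1+p}$ in the model
$$Y=\theta_0^\top X+u,$$
where $u\sim F_0$ is independent of $X\sim G_0$ and $p\ge1$ is fixed. We observe an i.i.d. sample $(Y_i,X_i)$, $i\le n$, with empirical distribution $H_n$, from a member $H$ of
$$\mathcal H_\varepsilon=\{(1-\varepsilon)H_0+\varepsilon H^*:\ H^*\text{ any distribution on }\mathbb R^{1+p}\}.$$

Write $\rho(v)=1-(1-v^2)_+^3$ for the bisquare loss and $\psi=\rho'$. The function $\rho''(v)=6(1-v^2)_+(1-5v^2)$ is Lipschitz. Put
$$g(H,\theta,s)=E_H\,\rho\Big(\frac{Y-\theta^\top X}{s}\Big).$$
Fix tuning constants $0<d_0\le d_1$ and let $b=E_{F_0}\rho(u/d_0)$. The S-scale functional is
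$$\sigma(H)=\inf\{\sigma>0:\ \inf_\theta g(H,\theta,d_0\sigma)\le b\}.$$
The S-regression functional $\tilde\theta(H)$ minimizes $g(H,\cdot,d_0\sigma(H))$, and the MM-regression functional $\theta(H)$ minimizes $g(H,\cdot,d_1\sigma(H))$.

We set $\hat\sigma_n=\sigma(H_n)$ and let $\hat\theta_n$ be any measurable global minimizer of $g(H_n,\cdot,d_1\hat\sigma_n)$. For $d_1>d_0$ this is the MM-estimator in the form studied by Omelka and Salibián-Barrera (2006). For $d_1=d_0$ it is the S-estimator, so one notation covers both.

The following conditions are assumed throughout.

**C.1** $F_0$ has a positive even density that is nonincreasing on $[0,\infty)$.

**C.2** $E_{G_0}|X|^2<\infty$, and $P_{G_0}(\theta^\top X=0)=0$ for all $\theta\neq0$.

**C.3** $0<\varepsilon<\min(b,1-b)$.

Here $|\cdot|$ is the Euclidean norm. By C.1, $\theta_0$ minimizes $g(H_0,\cdot,s)$ for every $s$, and $\sigma(H_0)=1$.

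## 3 Limit laws in the full neighbourhood

In regular cases $\sqrt n(\hat\theta_n-\theta_0)$ is asymptotically a linear function of an asymptotically normal sum. Contamination can replace the linear map by the gradient of any convex function. Where a convex function $\varphi$ is not differentiable, $\nabla\varphi$ denotes any measurable choice of subgradient.

**Theorem 1** *Assume C.1–3. Let $\varphi:\mathbb R^p\to\mathbb R$ be convex and let $\ell$ be a nondecreasing function with $\ell(t)\to\infty$. There exists $H\in\mathcal H_\varepsilon$ with the following properties.*

*(i) $\sigma(H)=1$, and the functionals $\tilde\theta(H)$ and $\theta(H)$ are unique and equal to $\theta_0$.*

*(ii) $P_H(|X|>t)\le \ell(t)/t^2$ for all large $t$.*

*(iii) For suitable constants $c_n>0$, under $H$,*
$$\xi_n=\frac1{c_n}\sum_{i=1}^n\psi\Big(\frac{Y_i-\theta_0^\top X_i}{d_1}\Big)X_i\ \xrightarrow{d}\ N(0,I_p)$$
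*and*
$$\sqrt n(\hat\theta_n-\theta_0)=\nabla\varphi(\xi_n)+o_P(1).\tag{3.1}$$

**Corollary 1** *Assume C.1–3 and let $\ell$ be as above. For every probability law $\mu$ on $\mathbb R^p$ there exists $H\in\mathcal H_\varepsilon$ satisfying (i) and (ii) under which $\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{d}\mu$.*

**Remark 1** With $\ell(t)=\log t$ the covariates have finite moments of every order below two. With $\varphi(\xi)=z^\top\xi$ we obtain $\hat\theta_n=\theta_0+z/\sqrt n+o_P(n^{-1/2})$, so the leading term of the error is not random. In all cases $\hat\sigma_n$ is asymptotically normal, by (i) and Lemma 1 below. The distribution $H$ depends on the tuning constants.

### 3.1 Description of the contamination

The contamination has two main parts. The first, which we call the *background*, consists of leverage points with small residuals. It makes the criterion near $\theta_0$ nearly quadratic, with a curvature that grows very slowly as $\theta\to\theta_0$. It also supplies the Gaussian term $\xi_n$.

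The second part consists of narrow *wells*. A well is made of high-leverage points that are fitted exactly by one parameter value, a device familiar from maximum bias calculations (Martin *et al.*, 1989). Each well is slightly too shallow to compete with $\theta_0$ in the population, but in a sample it may receive more than its share of observations.

Near each point $\theta_0+z/t$, with $t$ in a fine geometric grid, we place many wells of equal mass. The largest of their sampling excesses is almost deterministic, as is the maximum of many independent normal variables. With $\lambda=\sqrt n/t$ and in suitable units, this excess is $2h\lambda$, while the population deficit is $h\lambda^2$. The height $h$ is ours to choose. The net gain
$$h-h(1-\lambda)^2$$
has a sharp maximum at $t=\sqrt n$ when $h$ is large. Thus a fixed distribution favours the point $\theta_0+z/\sqrt n$ at every large $n$. Letting $h$ depend on $z$ through the convex conjugate $\varphi^*$ makes the estimator maximize $z^\top\xi_n-\varphi^*(z)$, which leads to (3.1).

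## 4 Limit laws under lighter tails

The next theorem shows that the tail bound in Theorem 1 cannot be improved. It does not assume that the Hessian of the population criterion exists or is nonsingular.

**Theorem 2** *Assume C.1–3. Let $H\in\mathcal H_\varepsilon$ have a unique S-functional $\tilde\theta(H)$, and suppose that $\sqrt n(\hat\theta_n-\theta^*)\xrightarrow{d}\mu$ for some $\theta^*\in\mathbb R^p$.*

*(a) If $t^2P_H(|X|>t)\to0$, then $\mu$ is a centred normal law, possibly degenerate.*

*(b) If $t^2P_H(|X|>t)$ is bounded, then $\mu$ is not a point mass at a nonzero vector.*

Corollary 1 and Theorem 2(b) together give the following.

**Corollary 2** *Assume C.1–3 and let $\ell$ be positive and nondecreasing. Consider the distributions $H\in\mathcal H_\varepsilon$ that have a unique S-functional and satisfy $P_H(|X|>t)\le\ell(t)/t^2$ for large $t$. Every law on $\mathbb R^p$ is the limit of $\sqrt n(\hat\theta_n-\theta_0)$ under one of them if and only if $\ell$ is unbounded.*

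## 5 Conclusion

A smooth loss, a unique and unbiased functional, and convergence in law at rate $\sqrt n$ put no restriction on the limit law of a bisquare S- or MM-estimator. Some control of leverage, such as the second moment condition of Omelka and Salibián-Barrera (2006), is therefore needed even at a single distribution. Theorems 1 and 2 place the boundary at tails of order $t^{-2}$.

Two restrictions should be noted. The results concern global minimizers, and an algorithm that stops at a local minimum may behave differently. Also, the construction uses the freedom in $\mathcal H_\varepsilon$ to contaminate every coordinate of $X$, so it does not keep an intercept column equal to one.

## 6 Proofs

The letter $C$ denotes constants that may change from line to line. We write VW for van der Vaart and Wellner (1996).

**Lemma 1** *Let $H\in\mathcal H_\varepsilon$.*

*(a) $\inf_\theta g(H,\theta,d_0\sigma)=b$ has the single root $\sigma=\sigma(H)$, and $\hat\sigma_n=\sigma(H)+O_P(n^{-1/2})$.*

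*(b) The distance from $\hat\theta_n$ to the set of minimizers of $g(H,\cdot,d_1\sigma(H))$ is $o_P(1)$.*

*(c) If $\tilde\theta=\tilde\theta(H)$ is unique, then $\sqrt n(\hat\sigma_n-\sigma(H))=c\,n^{-1/2}\sum_i\chi_i+o_P(1)$ for a constant $c$, where $\chi_i=\rho\big((Y_i-\tilde\theta^\top X_i)/(d_0\sigma(H))\big)-b$.*

**Proof** The functions $\rho((y-\theta^\top x)/s)$ form a bounded VC-subgraph class (Omelka and Salibián-Barrera, 2006, proof of Lemma 2). So $\mathbb G_n=\sqrt n\{g(H_n,\cdot,\cdot)-g(H,\cdot,\cdot)\}$ is uniformly $O_P(1)$ and asymptotically equicontinuous.

The function $m(s)=\inf_\theta g(H,\theta,s)$ is continuous and nonincreasing, and tends to $0$ at infinity. For small $s$ we have $m(s)\ge(1-\varepsilon)g(H_0,\theta_0,s)>b$. By C.2 and Fatou's lemma, $\liminf_{|\theta|\to\infty}g(H,\theta,s)\ge1-\varepsilon>b$. Hence, for bounded $s$, values of $g$ below or close to $b$ occur only in a compact set of $\theta$. The derivative $\partial g/\partial s$ is continuous, and negative by C.1. So $m$ crosses $b$ once, with difference quotients bounded away from zero near the crossing. Statements (a) and (b) now follow from the uniform bound on $\mathbb G_n$.

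For (c), write $s=d_0\sigma(H)$ and $\hat s=d_0\hat\sigma_n$. Let $\tilde\theta_n$ be the S-estimator, which is consistent by (b). For both $\theta=\tilde\theta$ and $\theta=\tilde\theta_n$,
$$g(H_n,\theta,\hat s)-g(H,\theta,s)=(\hat s-s)\frac{\partial g}{\partial s}(H,\tilde\theta,s)+n^{-1/2}\mathbb G_n(\tilde\theta,s)+o_P(n^{-1/2}).$$
The left side is nonnegative at $\tilde\theta$ and nonpositive at $\tilde\theta_n$. This proves (c). ■

### 6.1 Construction of $H$

Replacing $Y$ by $(Y-\theta_0^\top X)/d_1$, and dividing $\varphi$ and both tuning constants by $d_1$, we may assume that $\theta_0=0$ and $d_0\le d_1=1$.

Choose a large $t_0\geq1$ and a nondecreasing, unbounded, locally Lipschitz function $K$ that vanishes on $[0,t_0]$. We take it to grow so slowly that $tK'(t)\le1$ almost everywhere and $K(t)^{11}\le\ell(t)$ for large $t$. In particular,
$$|K(t)-K(t')|\le|\log(t/t')|.\tag{6.1}$$
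Put $\beta(\theta)=|\theta|^2K(1/|\theta|)$ and $\beta(0)=0$.

**The background.** Let $v=d_0/5$, $\gamma=2p/\rho''(v)$ and $\tau=\psi(v)\sqrt{\gamma/p}$. The background is the finite measure under which $Y=\pm v$ and $X=tU$. Here the sign is symmetric, $U$ is uniform on the unit sphere, and $t$ has the measure $\gamma K'(t)t^{-2}dt$, all independently. Its mass is at most $\gamma/(2t_0^2)$. We take $t_0$ so large that this is at most $\varepsilon\min(b,1-b)/2$.

The contribution of the background to $g(H,\theta,s)-g(H,0,s)$ is
$$B(\theta,s)=\gamma\int E f_s(tU^\top\theta)\,\frac{K'(t)}{t^2}\,dt,$$
where
$$f_s(w)=\tfrac12\rho\Big(\frac{v+w}s\Big)+\tfrac12\rho\Big(\frac{v-w}s\Big)-\rho\Big(\frac vs\Big).$$

**Lemma 2** *Uniformly in $s\in[d_0/2,2]$ and $|\theta|\le1$,*
$$B(\theta,s)=c(s)\beta(\theta)+O(|\theta|^2),\qquad c(s)=\frac{\rho''(v/s)}{s^2\rho''(v)},$$
*and $c(d_0)\ge c(1)=1$. For $s\in\{d_0,1\}$ and every $r>0$ we have $\inf_{|\theta|\ge r}B(\theta,s)>0$.*

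**Proof** For $t\le1/|\theta|$ use $f_s(w)=\rho''(v/s)w^2/(2s^2)+O(|w|^3)$, and for larger $t$ use $|f_s|\le1$. Since $K'(t)\le1/t$, both error integrals are $O(|\theta|^2)$. The inequality for $c$ holds because $x(1-x)(1-5x)$ increases on $[0,1/25]$.

If $s\in\{d_0,1\}$, then $v/s\le1/5$. As $\rho$ is strictly convex on $[-2/5,2/5]$, we have $f_s(w)>0$ for $0<|w|\le v$. For $|w|\ge v$ we have $f_s(w)\ge\rho(2v/s)/2-\rho(v/s)>0$. This gives the last claim. ■

Fix $r_0\in(0,1)$ so small that, on $0<|\theta|\le r_0$, the function $\beta$ is positive and increasing in $|\theta|$, and $B(\theta,s)\ge\beta(\theta)/2$ for $s\in\{d_0,1\}$.

**The wells.** If $\varphi$ is constant we use no wells. Otherwise its conjugate $\varphi^*(z)=\sup_\xi\{z^\top\xi-\varphi(\xi)\}$ is finite at some $z\ne0$. Choose nonzero points $z_1,z_2,\dots$, with repetitions allowed, such that the pairs $(z_q,\varphi^*(z_q))$ are dense in the graph of $\varphi^*$ over $\{z\neq0:\varphi^*(z)<\infty\}$. Then
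$$\sup_q\{z_q^\top\xi-\varphi^*(z_q)\}=\varphi(\xi)\quad\text{for all }\xi.\tag{6.2}$$
Indeed $\varphi^{**}=\varphi$, and by convexity of $\varphi^*$ the supremum is unchanged when $z=0$ is omitted.

Let $\omega(t)=(\log K(t))^{1/3}$. Starting from a large $t_1$, define *levels* $k=1,2,\dots$ by
$$K_k=K(t_k),\qquad \omega_k=\omega(t_k),\qquad L_k=\log\omega_k,\qquad t_{k+1}=t_k(1+1/\omega_k).$$
Then $t_k\to\infty$. Inequalities that hold for large $K_k$ are made to hold at all levels by increasing $t_1$.

Call the *type* $q$ *active* at level $k$ if $q$, $|z_q|$, $1/|z_q|$ and $\tau|\varphi^*(z_q)|$ are all at most $L_k$. For each active pair put
$$h_{kq}=\omega_k-\tau\varphi^*(z_q),\qquad M_{kq}=\big\lceil\exp(2h_{kq}^2/|z_q|^2)\big\rceil.$$
We create $M_{kq}$ wells of level $k$ and type $q$. Each such well $j$ has a mass $m_j$ and a centre $\theta_j$ with
$$m_j=\frac{K_k|z_q|^2-\sqrt{K_k}\,h_{kq}}{t_k^2},\qquad |t_k\theta_j-z_q|\le \frac1{K_k}.\tag{6.3}$$
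The exact centres are chosen in Lemma 3.

Since $\log M_{kq}=O(\omega_k^2L_k^2)=o(\log K_k)$, level $k$ has $K_k^{o(1)}$ wells. An interval $[t,2t]$ contains $O(\omega(t))$ of the numbers $t_k$. Summing over dyadic intervals and using (6.1), we get
$$\text{total mass of the levels with }t_k\ge t\ \le\ K(t)^2/t^2,\qquad t\ge t_1.\tag{6.4}$$

If $p=1$, let $J=1$ and $\mathcal U=\{1\}$. If $p\ge2$, let $J=50p$ and take a finite set $\mathcal U$ of unit vectors with two properties: any $p$ of them are linearly independent, and every unit vector $e$ satisfies $|u^\top e|\ge3/4$ for at least $J$ members $u$. To type $q$ assign $J$ such directions for $e=z_q/|z_q|$.

For each of these directions $u$, well $j$ has an atom of mass $m_j/J$ at
$$X=K_k^4t_k\,u,\qquad Y=\theta_j^\top X.$$
The *slab* of this atom is $\{\theta:|u^\top(\theta-\theta_j)|\le2/(K_k^4t_k)\}$. For $s\le2$, the loss of the atom is $1$ outside its slab, and it is $0$ at $\theta_j$.

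We record two estimates for a well $j$ of level $k$ and type $q$. By (6.1),
$$t_k^2\beta(\theta)=K_k|z_q|^2+O(L_k^3)\qquad\text{if }|t_k\theta-z_q|\le2/K_k.\tag{6.5}$$
Every $\theta$ in a slab of the well satisfies $|\theta|\ge|z_q|/(2t_k)$, so the origin lies in no slab. If also $|\theta|\le r_0$, monotonicity of $\beta$ gives $t_k^2\beta(\theta)\ge K_k|z_q|^2/5$, and hence
$$m_j\le5\beta(\theta),\qquad t_k^{-2}\le5L_k^2\beta(\theta)/K_k.\tag{6.6}$$

Let $R_k$ be the set of atoms of the levels $k'$ with $t_{k'}>K_k^2t_k$. By (6.4) and (6.1), its mass is at most $t_k^{-2}$.

**Lemma 3** *The centres can be chosen so that the following holds. Let $\theta$ lie in some slab, and let $k$ be the lowest level of such a slab. Consider the slabs that contain $\theta$ and whose atoms are not in $R_k$. Then at least one of these statements is true:*

*(I) they all belong to one well, of level $k$ and some type $q$, and $|t_k\theta-z_q|\le2/K_k$;*

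*(II) $p\ge2$ and there are at most $p$ of them.*

**Proof** Call a family of slabs *forbidden* if it meets three conditions:

- its lowest and highest levels $k\le k'$ satisfy $t_{k'}\le K_k^2t_k$;
- it involves more than one well;
- it consists of two slabs with the same direction, or of $p+1$ slabs with distinct directions.

We choose the centres one at a time, in order of level, so that no forbidden family has a common point.

Suppose that the new well has level $k'$, and consider a forbidden family that it completes. The directions satisfy a relation $\sum_a c_au_a=0$ in which every $c_a\neq0$, and these relations can be taken from a fixed finite list. Let $\theta_{j(a)}$ be the centre belonging to slab $a$. A common point would force
$$\Big|\sum_a c_au_a^\top\theta_{j(a)}\Big|\le \frac{C}{K_k^4t_k}\le \frac{C}{K_{k'}^2t_{k'}}.$$
The coefficient of the new centre is a nonempty proper subsum of $\sum_a c_au_a$, so it is one of finitely many nonzero vectors. The family therefore excludes a fraction $O(1/K_{k'})$ of the ball allowed by (6.3). There are only $K_{k'}^{o(1)}$ such families, so an admissible centre exists.

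Now consider the slabs in the statement. If there are more than $p$ of them, or if $p=1$, they belong to one well $j$, and at least $p$ of its slabs contain $\theta$. Their directions are linearly independent, so $|\theta-\theta_j|\le C/(K_k^4t_k)$. This gives (I). ■

**The remaining mass.** By (6.4) we can take $t_1$ so large that the total mass of the wells is less than both $\varepsilon\min(b,1-b)/2$ and $\inf_{|\theta|\ge r_0}B(\theta,s)$, $s\in\{d_0,1\}$. Let $\varepsilon_1\le\varepsilon\min(b,1-b)$ be the combined mass of the background and the wells, and let $\iota\in[0,\varepsilon_1]$ be the integral of $\rho(Y/d_0)$ over them.

Put mass $\varepsilon b-\iota$ at $(Y,X)=(1,0)$ and mass $\varepsilon(1-b)-\varepsilon_1+\iota$ at $(0,0)$. Adding all these parts to $(1-\varepsilon)H_0$ defines $H\in\mathcal H_\varepsilon$, and $g(H,0,d_0)=b$.

**Lemma 4** *This $H$ satisfies (i) and (ii) of Theorem 1.*

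**Proof** Let $s\in\{d_0,1\}$ and $\theta\ne0$, and let $w(\theta)$ be the mass of the atoms whose slabs contain $\theta$. Then
$$g(H,\theta,s)-g(H,0,s)\ge B(\theta,s)-w(\theta).$$
This is positive if $|\theta|\ge r_0$ or $w(\theta)=0$. Otherwise apply Lemma 3. In case (I), $w(\theta)\le m_j+t_k^{-2}$, so Lemma 2, (6.3) and (6.5) give
$$t_k^2\{B(\theta,s)-w(\theta)\}\ge\sqrt{K_k}\,h_{kq}-CL_k^3>0.$$
In case (II), (6.6) gives $w(\theta)\le5p\beta(\theta)/J+t_k^{-2}<\beta(\theta)/2\le B(\theta,s)$. So $0$ is the unique minimizer for both values of $s$. Since $g(H,0,d_0)=b$, Lemma 1(a) yields $\sigma(H)=1$, and (i) follows.

The central model and the background contribute $O(t^{-2})$ to $P_H(|X|>t)$. An atom of level $k$ with $|X|>t$ has $t_k>t/K(t)^4$. By (6.4), for large $t$ these atoms have mass at most $K(t)^{10}/t^2$. As $K^{11}\le\ell$, (ii) follows. ■

### 6.2 The sample criterion

Label each observation by the part of $H$ from which it is drawn. Write
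$$\bar K=K(\sqrt n),\qquad\bar\omega=\omega(\sqrt n),\qquad z=\sqrt n\,\theta,\qquad c_n=\tau\sqrt{n\bar K}.$$
The estimator maximizes $S_n=W_n-D_n$, where
$$W_n(\theta)=\sum_{i\text{ in wells}}\Big\{1-\rho\Big(\frac{Y_i-\theta^\top X_i}{\hat\sigma_n}\Big)\Big\},$$
$$D_n(\theta)=\sum_{\text{other }i}\Big\{\rho\Big(\frac{Y_i-\theta^\top X_i}{\hat\sigma_n}\Big)-\rho\Big(\frac{Y_i}{\hat\sigma_n}\Big)\Big\}.$$
By Lemmas 1 and 4, $\hat\sigma_n=1+O_P(n^{-1/2})$ and $\hat\theta_n=o_P(1)$.

**Lemma 5** *We have $\xi_n\xrightarrow{d}N(0,I_p)$ and, uniformly in $|\theta|\le1$,*
$$D_n(\theta)=n\beta(\theta)-\tau\sqrt{\bar K}\,z^\top\xi_n+O_P(1)(1+|z|^2).\tag{6.7}$$

**Proof** Let $Z_n$ be the sum of $\psi(Y_i)X_i$ over the background observations with $|X_i|\le\sqrt n$. Its summands are centred and bounded by $C\sqrt n=o(c_n)$, and its covariance is $c_n^2I_p$. So $Z_n/c_n\xrightarrow{d}N(0,I_p)$.

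The other background observations satisfy $E\sum|X_i|\le\gamma\sqrt n$. The central observations contribute $O_P(\sqrt n)$ to $\sum_i\psi(Y_i)X_i$, and all remaining observations contribute zero. Hence $c_n\xi_n=Z_n+O_P(\sqrt n)$, which proves the first claim.

Over the central observations, $\sum\psi(Y_i/\hat\sigma_n)X_i=O_P(\sqrt n)$ and $\sum|X_i|^2=O_P(n)$. By Taylor's formula their contribution to $D_n$ is $O_P(1)(|z|+|z|^2)$. Observations with $X_i=0$ contribute nothing.

On the background consider the functions
$$F_{\theta,s}(y,x)=\rho\Big(\frac{y-\theta^\top x}s\Big)-\rho\Big(\frac ys\Big)+\psi\Big(\frac ys\Big)\frac{\theta^\top x}s\,1\{|x|\le\sqrt n\},\qquad s\in[\tfrac12,2],$$
and set them to zero for other labels. By symmetry of $Y$ their mean is $B(\theta,s)$. Their subgraphs are described by a fixed number of polynomial inequalities of bounded degree, so the class is VC-subgraph with an index that does not depend on $n$.

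For $|\theta|\le r=2^m/\sqrt n$, $m\ge0$, an envelope is $C\min(r^2|x|^2,r|x|)$ on $|x|\le\sqrt n$ and $1$ elsewhere. Its second moment is at most $Cr^2(1+m)$. Theorems 2.6.7 and 2.14.1 of VW give
$$E\sup_{|z|\le2^m,\ s}\Big|\sum_iF_{\theta,s}(Y_i,X_i)-nB(\theta,s)\Big|\le C2^m\sqrt{1+m}.$$
Dividing by $4^m$ and summing over $m$ shows that the deviation is $O_P(1)(1+|z|^2)$, uniformly in $\theta$ and $s$.

Now set $s=\hat\sigma_n$. Since $|Y_i|=v$ on the background, the linear terms of $F_{\theta,s}$ add up to
$$\{1+O_P(n^{-1/2})\}\theta^\top Z_n=\tau\sqrt{\bar K}z^\top\xi_n+O_P(1)|z|.$$
Finally, $\beta(\theta)\le|\theta|^2\log(1/|\theta|)\le|\theta|$, so Lemma 2 gives $nB(\theta,\hat\sigma_n)=n\beta(\theta)+O_P(1)(|z|+|z|^2)$. This proves (6.7). ■

Let $N_j$ be the number of observations in well $j$, and put
$$\lambda_k=\frac{\sqrt n}{t_k},\qquad e_k=\frac{\sqrt{K_k}\,(1+\lambda_k^2)}{\sqrt{\omega_k}}.$$
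Call level $k$ *visible* if $\lambda_k\ge\bar K^{-2}$. For large $n$, visible levels have $K_k\le2\bar K$.

**Lemma 6** *Each of the following events has probability tending to one.*

*(a) No observation falls in a level that is not visible.*

*(b) For every visible level $k$ and every well $j$ of that level, of any type $q$,*
$$N_j\le nm_j+2\sqrt{K_k}\,\lambda_kh_{kq}+e_k,$$
*each atom of the well receives at most $2nm_j/J+e_k$ observations, and $R_k$ receives at most $e_k$.*

*(c) For fixed $q$ and $\eta>0$, and the level $k$ with $t_k\le\sqrt n<t_{k+1}$, some well $j$ of level $k$ and type $q$ has*
$$N_j\ge nm_j+\sqrt{K_k}\,(2\lambda_kh_{kq}-\eta).$$

**Proof** (a) By (6.4) and (6.1), the expected number of such observations is $O(\bar K^{-2})$.

(b) By Bernstein's inequality, a binomial variable with mean $\nu$ exceeds $\nu+\sqrt{2\nu x}+x$ with probability at most $e^{-x}$. This threshold is at most $2\nu+2x$. For each well, apply the inequality to $N_j$, to the counts of its atoms and to the count of $R_k$, with
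$$x=\log M_{kq}+3L_k+|\log\lambda_k|.$$
The total probability of failure is at most
$$(J+2)\sum_kL_k\,\omega_k^{-3}\min(\lambda_k,\lambda_k^{-1}).$$
For $m\in\mathbb Z$, the levels with $t_k\in[2^m\sqrt n,2^{m+1}\sqrt n)$ contribute at most $C2^{-|m|}/\omega(\max\{t_1,2^m\sqrt n\})$. So the sum tends to zero by dominated convergence.

Now drop the subscripts $k$ and $kq$. We have $nm_j\le\lambda^2K|z_q|^2$ and $\log M\le2h^2/|z_q|^2+1$. Concavity of the square root gives
$$\sqrt{2nm_jx}\le\sqrt K\Big\{2\lambda h+\frac{\lambda|z_q|^2(1+3L+|\log\lambda|)}{2h}\Big\}\le\sqrt K\Big\{2\lambda h+\frac{CL^3(1+\lambda^2)}\omega\Big\}.$$
At a visible level with $\lambda<1$ we have $|\log\lambda|\le2\log\bar K\le2\log K$. Hence $x\le C\log K+\lambda^2$ at every visible level. The expected count of $R_k$ is at most $\lambda^2$. These estimates give the three bounds.

(c) Here $1\le\lambda\le1+1/\omega$, and type $q$ is active for large $n$. The standard deviation of $N_j$ is $\lambda\sqrt K|z_q|\{1+O(\omega/\sqrt K)\}$. Put $x_*=2h/|z_q|$ and $\eta'=\eta/(2|z_q|)$. For large $n$ the required excess is at most $x_*-\eta'$ standard deviations.

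The normal tail at $x_*-\eta'$ is at least $\exp(-x_*^2/2+\eta'x_*/2)$ for large $n$. The Berry–Esseen error is $O(K^{-1/2})=O(e^{-\omega^3/2})$, which is negligible because $x_*$ is of order $\omega$. As $M\ge e^{x_*^2/2}$, the probability $\pi_n$ that a given well succeeds satisfies $M\pi_n\to\infty$.

Multinomial counts satisfy $P(N_j\le a_j\text{ for all }j)\le\prod_jP(N_j\le a_j)$ (Mallows, 1968). So all $M$ wells fail with probability at most $e^{-M\pi_n}\to0$. ■

### 6.3 Proofs of the main results

**Proof of Theorem 1** In view of Lemmas 4 and 5, only (3.1) remains. Choose $r_n\to0$ with $P(|\hat\theta_n|\le r_n)\to1$. We work on the events of Lemma 6(a) and (b), with $\hat\sigma_n\le2$, and with $|\xi_n|$ and the $O_P(1)$ factor in (6.7) bounded by a fixed constant. If that constant is large, the limiting probability of these events is as close to one as we wish.

The $o(1)$ terms in the upper bounds below are uniform in $|\theta|\le r_n$. On this ball $|z|^2=o(n\beta(\theta))$, and the lowest level of a slab meeting the ball tends to infinity.

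*Step 1: away from the centres.* By (6.1), $\bar K\le K(1/|\theta|)+\log^+|z|$. So $\sqrt{\bar K}|z|\le\sqrt{n\beta(\theta)}+|z|^2$, and (6.7) gives
$$D_n(\theta)\ge n\beta(\theta)/2-C.\tag{6.8}$$
If $\varphi$ is constant there are no wells, and $D_n(\hat\theta_n)\le0$. Then $n\beta(\hat\theta_n)=O_P(1)$ and hence $\sqrt n\hat\theta_n=o_P(1)$, as required. Assume from now on that $\varphi$ is not constant.

If $\theta$ lies in no slab of a visible level, then $W_n(\theta)=0$. Otherwise Lemma 3 applies with a visible level $k$. By (6.6), every visible level $k'$ with a slab containing $\theta$ satisfies $e_{k'}=o(\sqrt{\bar K})+o(n\beta(\theta))$. In case (II), Lemma 6(b) and (6.6) therefore give
$$W_n(\theta)\le \{10p/J+o(1)\}\,n\beta(\theta)+o(\sqrt{\bar K})\le n\beta(\theta)/2+\sqrt{\bar K}.$$
Together with (6.8), this shows that
$$S_n(\theta)\le2\sqrt{\bar K}\quad\text{unless (I) holds at a visible level.}\tag{6.9}$$

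*Step 2: near a centre.* Suppose that (I) holds at a visible level $k$, for a well $j$ of type $q$. Write $\lambda=\lambda_k$ and $h=h_{kq}$. Since $W_n(\theta)\le N_j+e_k$, Lemma 6(b), (6.3) and (6.5) give
$$W_n(\theta)-n\beta(\theta)\le\sqrt{K_k}\{h-h(1-\lambda)^2+o(1)(1+\lambda^2)\}.$$
Also $z=\lambda z_q+O(\lambda/K_k)$ and $|\sqrt{\bar K}-\sqrt{K_k}|\le|\log\lambda|/\sqrt{K_k}$. Hence (6.7) yields
$$S_n(\theta)\le\sqrt{K_k}\{h-h(1-\lambda)^2+\tau\lambda z_q^\top\xi_n+o(1)(1+\lambda^2)\}.$$
We have $h\ge\omega_k-L_k$ and $1+\lambda^2\le3+2(1-\lambda)^2$, and
$$\tau(\lambda-1)z_q^\top\xi_n\le CL_k|1-\lambda|\le\omega_k(1-\lambda)^2/4+o(1).$$
Define $\Gamma_q=\varphi(\xi_n)+\varphi^*(z_q)-z_q^\top\xi_n\ge0$. The preceding bounds give
$$S_n(\theta)\le\sqrt{K_k}\{\omega_k+\tau\varphi(\xi_n)-\tau\Gamma_q-\omega_k(1-\lambda)^2/2+o(1)\}.$$

If $S_n(\theta)>0$, this forces $\lambda\le3$ for large $n$. The level is visible, so (6.1) then gives $K_k=\bar K+O(\log\bar K)$ and $\omega_k=\bar\omega+o(1)$. Therefore, whenever $S_n(\theta)>0$,
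$$S_n(\theta)/\sqrt{\bar K}\le\bar\omega+\tau\varphi(\xi_n)-\tau\Gamma_q-\bar\omega(1-\lambda)^2/2+o(1).\tag{6.10}$$

*Step 3: a matching lower bound.* Fix $q$ and $\eta>0$, and take the well $j$ of Lemma 6(c). We have $W_n(\theta_j)\ge N_j$ and $h_{kq}(1-\lambda_k)^2=o(1)$. So (6.3), (6.5) and (6.7) give
$$S_n(\theta_j)/\sqrt{\bar K}\ge\bar\omega+\tau\varphi(\xi_n)-\tau\Gamma_q-\eta-o(1).$$
Apply this to $q=1,\dots,Q$. By (6.2) and Dini's theorem, $\min_{q\le Q}\Gamma_q\to0$ as $Q\to\infty$, uniformly for $\xi_n$ in a bounded set. Since $\eta$ and $Q$ are arbitrary,
$$S_n(\hat\theta_n)/\sqrt{\bar K}\ge\bar\omega+\tau\varphi(\xi_n)-o_P(1).\tag{6.11}$$

*Step 4: identification of the maximizer.* As $\bar\omega\to\infty$, (6.9) and (6.11) show that with probability tending to one $\hat\theta_n$ satisfies (I) at a visible level. Let $\hat q$ and $\hat\lambda$ be the corresponding values of $q$ and $\lambda$. Comparing (6.10) with (6.11) gives $\hat\lambda=1+o_P(1)$ and $\Gamma_{\hat q}=o_P(1)$.

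For every vector $a$ we have $\varphi(\xi_n+a)\ge\varphi(\xi_n)+z_{\hat q}^\top a-\Gamma_{\hat q}$. So, for a fixed unit vector $e$ and $\delta>0$,
$$\frac{\varphi(\xi_n)-\varphi(\xi_n-\delta e)}\delta-o_P(1)\le e^\top z_{\hat q}\le\frac{\varphi(\xi_n+\delta e)-\varphi(\xi_n)}\delta+o_P(1).$$
The number $e^\top\nabla\varphi(\xi_n)$ lies between the same two quotients. Their difference converges in law to its value at $\xi\sim N(0,I_p)$. That value tends to zero almost surely as $\delta\to0$, because $\varphi$ is differentiable almost everywhere. Thus $z_{\hat q}=\nabla\varphi(\xi_n)+o_P(1)$, and in particular $z_{\hat q}=O_P(1)$. Since $\sqrt n\hat\theta_n=\hat\lambda z_{\hat q}+o_P(1)$, (3.1) follows. ■

**Proof of Corollary 1** McCann (1995), extending Brenier (1991), proved that an absolutely continuous law on $\mathbb R^p$ can be mapped to any law $\mu$ by the gradient of a convex function $\varphi:\mathbb R^p\to\mathbb R\cup\{\infty\}$. No moment conditions are needed. When the first law is $N(0,I_p)$, the function $\varphi$ is finite almost everywhere, and hence everywhere.

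Any choice of subgradient is continuous at the points where $\varphi$ is differentiable. So the continuous mapping theorem gives $\nabla\varphi(\xi_n)\xrightarrow{d}\mu$, and (3.1) completes the proof. ■

**Proof of Theorem 2** Put $s=d_1\sigma(H)$, $V_i=(Y_i-\theta^{*\top}X_i)/s$ and $\hat z=\sqrt n(\hat\theta_n-\theta^*)/s$. By Lemma 1(b), $\theta^*$ minimizes $g(H,\cdot,s)$. Both tail conditions imply $E|X|<\infty$, so $E\psi(V)X=0$.

The estimating equation is
$$\sum_i\psi\{\kappa_n(V_i-\hat z^\top X_i/\sqrt n)\}X_i=0,\qquad\kappa_n=\sigma(H)/\hat\sigma_n.$$
Expand it in $\kappa_n$ around $1$. The derivative $w\rho''(\kappa w)$ is bounded and uniformly continuous in $(w,\kappa)$ for $\kappa$ near $1$. The law of large numbers and Lemma 1(c) then give $T_n(\hat z)=o_P(1)$, where
$$T_n(z)=\frac1{\sqrt n}\sum_i\{\psi(V_i-z^\top X_i/\sqrt n)X_i+\chi_i\,a\}$$
for a fixed vector $a$. At $z=0$ the summands are copies of the centred vector $\zeta=\psi(V)X+\chi a$. The tails of $\zeta$ satisfy the same condition as those of $X$.

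*The derivative of $T_n$.* Let $A_n=E[\rho''(V)XX^\top;|X|\le\sqrt n]$. For fixed $R$, the supremum over $|z|\le R$ of $\|T_n'(z)+A_n\|$ is at most
$$\frac Cn\sum_{|X_i|>\sqrt n}|X_i|^2+\frac{CR}{n^{3/2}}\sum_{|X_i|\le\sqrt n}|X_i|^3+\Big\|\frac1n\sum_{|X_i|\le\sqrt n}\rho''(V_i)X_iX_i^\top-A_n\Big\|.$$
The square root of the first term, the second term and the square of the third have expectations bounded, up to constants, by
$$\sqrt nE[|X|;|X|>\sqrt n],\qquad n^{-1/2}E[|X|^3;|X|\le\sqrt n],\qquad n^{-1}E[|X|^4;|X|\le\sqrt n].$$
So the supremum is $o_P(1)$ in case (a) and $O_P(1)$ in case (b).

*Non-degeneracy.* We claim that, for fixed $z$ and unit vectors $e_n$, no subsequence of $e_n^\top T_n(z)$ tends to zero in probability. We may assume $e_n\to e$.

The variable $e^\top\zeta$ is not almost surely constant. Indeed, for $x$ with $e^\top x\ne0$, the function $y\mapsto\psi((y-\theta^{*\top}x)/s)e^\top x$ changes sign. On the other hand, $\chi$ minus its limit as $|y|\to\infty$ does not change sign. So $e^\top\zeta$ is a nonconstant continuous function of $y$, and C.1 and C.2 apply.

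Let $\phi_n$ be the characteristic function, at $1$, of one of the $n$ terms of $e_n^\top T_n(z)$. With $\zeta'$ an independent copy of $\zeta$, Fatou's lemma gives
$$\liminf n(1-|\phi_n|^2)\ge\tfrac12E\{e^\top(\zeta-\zeta')\}^2>0.$$
Thus $|\phi_n|^n$ stays away from $1$, which proves the claim.

*Linearization.* In case (a) we have $A_n\hat z=T_n(0)+o_P(1)$. Since $\hat z$ is tight, the claim applied to eigenvectors of $A_n$ shows that $A_n^{-1}$ exists and is bounded for large $n$.

In case (b), suppose that $\hat z\to z_0$ in probability. Then $T_n(z_0)=A_n(\hat z-z_0)+o_P(1)$. By the claim, no eigenvalue of $A_n$ stays bounded along a subsequence, so $A_n^{-1}\to0$. Also $A_n\hat z=T_n(0)+O_P(1)$.

In both cases, therefore,
$$\hat z=A_n^{-1}T_n(0)+o_P(1).$$

*The limit.* Fix a vector $e$ and let $Z_{ni}=e^\top A_n^{-1}\zeta_i/\sqrt n$. As $t\to\infty$, the quantity $tE[|\zeta|;|\zeta|>t]$ tends to zero in case (a) and is bounded in case (b). Together with the bounds on $A_n^{-1}$, this gives $nE[|Z_{n1}|;|Z_{n1}|>\eta]\to0$ for every $\eta>0$, and hence also along some sequence $\eta_n\to0$.

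So $e^\top\hat z$ differs by $o_P(1)$ from a sum of independent centred variables bounded by $2\eta_n$. By Lindeberg's theorem and tightness, the variances of these sums are bounded. Along a subsequence on which they converge, the limit is centred normal. As $e$ is arbitrary, $\mu$ is centred normal. This proves (a), and in case (b) it shows that $z_0=0$. ■
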